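# A Short Proof of the Convexity Criterion for Potential Gauge Functions

Claude

*Autonomous unpublished manuscript*

*Abstract:* Let $\varphi$ be a concave gauge function and let $p\ge q>0$. Barbara and Crouzeix characterized the convexity of $t^p/\varphi(x)^q$, for $x$ in a hyperplane section of the domain of $\varphi$, by conditions on functions of one variable built from the dual gauge. The section is cut by a linear form at which the dual gauge is positive. We give a direct proof, valid in any real normed space. For $p>q$ we obtain the published statement. For $p=q$ the published condition is necessary but, as an example in the plane shows, not sufficient. We prove the exact criterion, which adds an endpoint condition and reduces to the published one when the dual gauge is a barrier function.

*Key Words:* Concave gauge function, potential gauge function, marginal function.

## 1 Introduction

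Interior point methods in the line of Karmarkar's algorithm measure progress by a quotient: a power of the objective divided by a power of a barrier. Such a quotient may be convex on a section of the feasible cone without being convex on the cone. For the positive orthant this was studied by Imai [7] and by Crouzeix, Ferland and Schaible [4], and later by Maréchal [9]. Barbara and Crouzeix [1] treated an arbitrary concave gauge function. We take as their main theorem the convexity criterion [1, theorem 7.1], from which the examples of their section 8 are derived. Their result on symmetric matrices [1, theorem 5.1] is independent of it and is not considered here; for results of that type see Davis [6] and Lewis [8].

The only proof of the criterion known to us is the one in [1]. It first shows that the potential is quasiconvex. It then invokes a theorem of Crouzeix [3] on the support functions of level sets, whose extension from $\mathbb R^n$ to reflexive Banach spaces is asserted there. These support functions are computed by Lagrangian duality and conjugation and, when $p=q$, one has finally to pass to an inverse function.

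We show instead that the potential and the functions in the criterion can each be written as an infimum or a supremum of the other. Both implications are then read off these formulas. When $p=q$, the formulas are just the definition of the dual gauge and the bipolar identity, so that all the steps listed above disappear. When $p>q$, we need in addition the inequality of arithmetic and geometric means and a supporting line to a concave function of one real variable. Crouzeix's theorem, quasiconvexity and the duality theory of convex programs are not used.

The direct argument also shows that, for $p=q$, the statement in [1] is false as printed. We prove it with the missing condition, which is both necessary and sufficient.

Section 2 contains the definitions and two routine facts, and section 3 the theorem and its proof. The counterexample is in section 4. In section 5, which is not needed for the proof, the same method gives a single criterion for all $p>1$ and $q>0$.

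In what follows, $E$ is a real normed space and $E'$ is its topological dual. For a cone $K\subset E$ we write $K^+=\{y\in E':\langle y,x\rangle\ge0\text{ for all }x\in K\}$. A function with values in $[-\infty,+\infty]$ is convex if its epigraph is convex, and concave if its opposite is convex. We agree that $\inf\varnothing=+\infty$ and that $0^s=+\infty$ for $s<0$. We use two elementary rules, together with their counterparts for concave functions.

**(A)** A supremum of convex functions is convex.

**(B)** If $g$ is convex on a convex set $S$, then $z\mapsto\inf\{g(z,w):(z,w)\in S\}$ is convex.

The first is obtained by intersecting epigraphs, the second by projecting the strict epigraph (see [10, section 5]).

## 2 Concave Gauge Functions and Potentials

Let $\varphi:E\to[-\infty,+\infty)$ be a concave gauge function: it is concave, upper semicontinuous, positively homogeneous, and nonnegative on its domain $K=\{\varphi>-\infty\}$. As in [1], $K$ is a closed convex cone and is the closure of the nonempty convex set $\tilde K=\{\varphi>0\}$. The dual gauge is

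$$\varphi^\oplus(y)=\inf\{\langle y,x\rangle:\varphi(x)\ge1\},\qquad y\in E'.$$

If $y\notin K^+$, then $y$ is negative at some point of $\tilde K$, and $\varphi^\oplus(y)=-\infty$. Otherwise, by homogeneity,

$$\varphi^\oplus(y)=\inf_{x\in\tilde K}\frac{\langle y,x\rangle}{\varphi(x)}\in[0,+\infty),\qquad y\in K^+. \tag{2.1}$$

The following bipolar identity is classical.

*Proposition 2.1: For all $x\in\tilde K$ we have $\varphi(x)=\inf\{\langle y,x\rangle:\varphi^\oplus(y)\ge1\}$.*

*Proof:* By (2.1), the infimum is at least $\varphi(x)$. Let $u>\varphi(x)$. Separating $x/u$ from the closed convex set $\{\varphi\ge1\}$ gives $y\in E'$ with $\langle y,x\rangle/u<\varphi^\oplus(y)$. Then $y\in K^+$, so $\varphi^\oplus(y)>0$. The form $y/\varphi^\oplus(y)$ is admissible and its value at $x$ is less than $u$. □

Fix $e^*\in E'$ with $\varphi^\oplus(e^*)>0$ (this is the hypothesis $e^*\in\tilde K^+$ of [1]) and put

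$$\Omega=\{x\in K:\langle e^*,x\rangle=1\},\qquad D=\Omega\cap\tilde K.$$

By (2.1), $e^*$ is positive on $\tilde K$, so the convex set $D$ meets every ray of $\tilde K$. For $p,q>0$, the potential gauge function is

$$f(x,t)=t^p/\varphi(x)^q,\qquad (x,t)\in\tilde K\times(0,+\infty).$$

At the other points of $K\times[0,+\infty)$ it is defined as the lower limit of these values. The added points play no role in its convexity.

*Proposition 2.2: $f$ is convex on $\Omega\times[0,+\infty)$ if and only if it is convex on $D\times(0,+\infty)$.*

*Proof:* Since $\varphi$ is upper semicontinuous, $f$ is lower semicontinuous on $\tilde K\times(0,+\infty)$. Hence, at every $(x,t)\in\Omega\times[0,+\infty)$, $f(x,t)$ is the least value of $\liminf f(x_n,t_n)$ over the sequences of $\tilde K\times(0,+\infty)$ tending to $(x,t)$. As $\langle e^*,x_n\rangle\to1$, we may replace $x_n$ by $x_n/\langle e^*,x_n\rangle\in D$. So the epigraph over $\Omega\times[0,+\infty)$ is the closure of the epigraph over $D\times(0,+\infty)$, and is convex if the latter is. The converse is clear. □

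## 3 Convexity of Potential Gauge Functions

For $x^*\in E'$ set

$$I(x^*)=\{\mu\in\mathbb R:x^*+\mu e^*\in K^+\},\qquad \theta_p(x^*,\mu)=\big(\max\{\varphi^\oplus(x^*+\mu e^*),0\}\big)^p,\quad\mu\in\mathbb R.$$

Thus $\theta_p(x^*,\cdot)$ is the function considered in [1] on $I(x^*)$, extended by zero. The set $I(x^*)$ is closed, stable under increasing $\mu$, and bounded below by $-\langle x^*,x\rangle$ for any $x\in D$. It is therefore empty or a half-line $[\mu_0,+\infty)$.

*Theorem 3.1:*

i) *Let $p=q>0$. Then $f$ is convex on $\Omega\times[0,+\infty)$ if and only if $\theta_p(x^*,\cdot)$ is convex on $\mathbb R$ for every $x^*\in E'$. Equivalently, whenever $I(x^*)=[\mu_0,+\infty)$, the function $\theta_p(x^*,\cdot)$ is convex on $I(x^*)$ and vanishes at $\mu_0$.*

ii) *Let $p>q>0$, $r=q/p$ and $1/r+1/s=1$. Then $f$ is convex on $\Omega\times[0,+\infty)$ if and only if, for every $x^*\in E'$,*

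$$G(x^*,\lambda)=\inf\Big\{\mu+\frac{1-r}{r^s}\,\varphi^\oplus(x^*+\mu e^*)^s\,\lambda^{1/(p-q)}:\mu\in I(x^*)\Big\}$$

*is a concave function of $\lambda\in(0,+\infty)$.*

*Proof:* By proposition 2.2 we may work on $D\times(0,+\infty)$.

i) We claim that

$$\theta_p(x^*,\mu)=\inf\{f(x,t):x\in D,\ t>0,\ t\ge\langle x^*,x\rangle+\mu\}, \tag{3.1}$$

$$f(x,t)=\sup_{x^*\in E'}\theta_p\big(x^*,\,t-\langle x^*,x\rangle\big),\qquad x\in D,\ t>0. \tag{3.2}$$

With $y=x^*+\mu e^*$, the right side of (3.1) is $\inf_{x\in D}\big(\max\{\langle y,x\rangle,0\}/\varphi(x)\big)^p$. The quotient is constant on rays, so $D$ may be replaced by $\tilde K$. The infimum is then $\varphi^\oplus(y)^p$ if $y\in K^+$, by (2.1), and $0$ if not.

In (3.2), the form $y=x^*+(t-\langle x^*,x\rangle)e^*$ runs over the hyperplane $\langle y,x\rangle=t$ as $x^*$ runs over $E'$. By proposition 2.1 and homogeneity, the supremum of $\varphi^\oplus$ on this hyperplane is $t/\varphi(x)$.

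If $f$ is convex, then each $\theta_p(x^*,\cdot)$ is convex by (3.1) and (B). If each $\theta_p(x^*,\cdot)$ is convex, then $f$ is convex by (3.2) and (A).

For the equivalent form, note that $\theta_p(x^*,\cdot)$ is finite, nondecreasing by (3.1), and zero outside $I(x^*)$. If it is convex on $\mathbb R$, it is continuous and so vanishes at $\mu_0$. If it is convex on $I(x^*)$ and vanishes at $\mu_0$, it equals $\theta_p(x^*,\max\{\mu,\mu_0\})$, which is convex on $\mathbb R$.

ii) Put $h(x,\lambda)=\lambda^{1/p}\varphi(x)^r$ for $x\in\tilde K$ and $\lambda>0$. For $t>0$, the inequality $f(x,t)\le\lambda$ means $t\le h(x,\lambda)$. Since $h>0$, it follows that $f$ is convex on $D\times(0,+\infty)$ if and only if $h$ is concave on $D\times(0,+\infty)$. We claim that

$$h(x,\lambda)=\inf_{x^*\in E'}\{G(x^*,\lambda)+\langle x^*,x\rangle\},\qquad x\in D, \tag{3.3}$$

$$G(x^*,\lambda)=\sup_{x\in D}\{h(x,\lambda)-\langle x^*,x\rangle\}. \tag{3.4}$$

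The assertion follows from these formulas by the concave forms of (A) and (B).

To verify them, fix $\lambda$. Set $\gamma(\rho)=(1-r)\lambda^{1/(p-q)}(\rho/r)^s$ for $\rho>0$, and $\gamma(\rho)=+\infty$ for $-\infty\le\rho\le0$. As $s<0$, the function $\gamma$ is nonincreasing, and

$$G(x^*,\lambda)=\inf_{\mu\in\mathbb R}\{\mu+\gamma(\varphi^\oplus(x^*+\mu e^*))\}.$$

For $u,\rho>0$, apply the inequality of arithmetic and geometric means to $\rho u/r$ and $\gamma(\rho)/(1-r)$, with weights $r$ and $1-r$. It gives $\lambda^{1/p}u^r\le\rho u+\gamma(\rho)$, with equality when $u=\lambda^{1/(p-q)}(\rho/r)^{s-1}$. Hence

$$\lambda^{1/p}u^r=\inf_{\rho>0}\{\rho u+\gamma(\rho)\},\qquad\gamma(\rho)=\sup_{u>0}\{\lambda^{1/p}u^r-\rho u\}. \tag{3.5}$$

The second formula also holds for $-\infty\le\rho\le0$, where both sides are $+\infty$.

Put $y=x^*+\mu e^*$. By proposition 2.1 and (3.5), the right side of (3.3) equals

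$$\inf\{\langle y,x\rangle+\gamma(\rho):y\in E',\ 0<\rho\le\varphi^\oplus(y)\}=\inf_{\rho>0}\{\rho\varphi(x)+\gamma(\rho)\}=h(x,\lambda).$$

In the same way, (3.5) and the definition of $\varphi^\oplus$ give

$$\gamma(\varphi^\oplus(y))=\sup\{\lambda^{1/p}u^r-\langle y,x\rangle:0<u\le\varphi(x)\}=\sup_{x\in\tilde K}\{h(x,\lambda)-\langle y,x\rangle\}.$$

Grouping the points of $\tilde K$ according to the value $\tau$ of $\langle e^*,x\rangle$, we get

$$G(x^*,\lambda)=\inf_{\mu\in\mathbb R}\ \sup_{\tau>0}\{v(\tau)-\mu(\tau-1)\},$$

where

$$v(\tau)=\sup\{h(x,\lambda)-\langle x^*,x\rangle:x\in\tilde K,\ \langle e^*,x\rangle=\tau\}>-\infty.$$

Formula (3.4) says that $G(x^*,\lambda)=v(1)$. Taking $\tau=1$ gives $G(x^*,\lambda)\ge v(1)$, which settles the case $v(1)=+\infty$. Suppose $v(1)<+\infty$. Since $\varphi^r$ is concave, $v$ is concave on $(0,+\infty)$ by (B), and so it is finite there. Taking for $\mu$ the slope of a supporting line to $v$ at $1$ gives $G(x^*,\lambda)\le v(1)$. □

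*Remark:* In case (ii), the function $h$ and the identity (3.4) already occur in [1], where (3.4) is obtained by Lagrangian duality. What makes Crouzeix's theorem unnecessary is the explicit inverse formula (3.3). Passing from a function to its partial conjugate and back is a standard device of convex analysis; see Rockafellar [10, section 33].

## 4 The Endpoint Condition

Part (ii) of theorem 3.1 is the published statement. In part (i), the published condition asks only that $\theta_p(x^*,\cdot)$ be convex on $I(x^*)$. The two versions agree when $\varphi^\oplus$ is a barrier function.

*Corollary 4.1: Let $p=q>0$ and suppose that $\varphi^\oplus$ vanishes on the boundary of $K^+$. Then $f$ is convex on $\Omega\times[0,+\infty)$ if and only if $\theta_p(x^*,\cdot)$ is convex on $I(x^*)$ for every $x^*\in E'$.*

*Proof:* If $I(x^*)=[\mu_0,+\infty)$, then $x^*+\mu_0e^*$ lies on the boundary of $K^+$, so $\theta_p(x^*,\mu_0)=0$. □

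This covers the weighted geometric means of [1, theorem 8.1], which are proportional to their duals. In general the endpoint condition cannot be dropped.

*Example 4.1:* Take $E=\mathbb R^2$, $K=[0,+\infty)^2$, $\varphi(x)=\min\{x_1,x_2\}$ on $K$, $e^*=(1,1)$ and $p=q\ge1$. Then $\varphi^\oplus(y)=y_1+y_2$ on $K^+=K$. For every $x^*$, the function

$$\theta_p(x^*,\mu)=(x_1^*+x_2^*+2\mu)^p$$

is convex on $I(x^*)$, so the published condition holds.

Consider $f$ on the segment $x=(\tau,1-\tau)$, $t=\tau$, $0\le\tau\le1/2$. It equals $1$ for $\tau>0$. It equals $0$ for $\tau=0$, because $f((\tau,1-\tau),\tau^2)=\tau^p\to0$. Its values at $\tau=0,\ 1/4,\ 1/2$ are thus $0,\ 1,\ 1$, and $f$ is not convex. By proposition 2.2 it is not convex on $D\times(0,+\infty)$ either. The endpoint condition fails at $x^*=(1,0)$, where $\mu_0=0$ and $\theta_p(x^*,0)=1$.

*Remark:* The example also contradicts the sufficiency in [1, theorem 8.2 (iii)]. The gap in [1] is at the passage to the inverse function. The support function computed there is constant for $0<\lambda\le\theta_p(-x^*,\mu_0)$ and strictly increasing afterwards, so it can be concave only if that interval is empty.

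## 5 Application to Other Exponents

A third pair of formulas reduces every pair of exponents with $p>1$, including those with $p<q$, either to a trivial case or to the case of equal exponents.

*Theorem 5.1: Let $p>1$ and $q>0$.*

i) *$f$ is convex on $\Omega\times[0,+\infty)$ if and only if $\varphi^{q/(p-1)}$ is concave on $D$. In particular it is convex when $q\le p-1$.*

ii) *Let $q>p-1$ and $P=q/(q+1-p)$. Then $f$ is convex on $\Omega\times[0,+\infty)$ if and only if $\theta_P(x^*,\cdot)$ is convex on $\mathbb R$ for every $x^*\in E'$.*

*Proof:*

i) Put $w=\varphi^{q/(p-1)}$, so that $f=w\,(t/w)^p$ on $D\times(0,+\infty)$. For $z,\sigma>0$ we have the tangent inequality $z^p\ge p\sigma^{p-1}z-(p-1)\sigma^p$, with equality at $z=\sigma$. Taking $z=t/w(x)$ gives

$$f(x,t)=\sup_{\sigma>0}\{p\sigma^{p-1}t-(p-1)\sigma^pw(x)\},\qquad -(p-1)w(x)=\inf_{t>0}\{f(x,t)-pt\}.$$

Now use (A), (B) and proposition 2.2.

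ii) We have $P>1$ and $P/(P-1)=q/(p-1)$. By (i), $f$ is convex if and only if the potential with exponents $(P,P)$ is convex. Theorem 3.1 (i) applies to the latter. □

*Remark:* We claim no novelty for (i). Its sufficiency part is an instance of Maréchal's rule for perspective functions [9] (see also [2]), and the equivalence is in the spirit of the convexity indices of Crouzeix and Lindberg [5].
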